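# On the Losses that Share the Population Minimizers of Conformal Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right population minimizer of a total Bregman divergence is the projection of a lifted average onto the graph of the generator. Nock, Nielsen and Amari stated, in dimension one, that up to scale no other smooth rotation-invariant loss has this minimizer. We show that this statement overlooks the squared chord of the graph. We then prove exhaustiveness theorems for all $L_p$ versions of the divergence, $1<p<\infty$, assuming neither differentiability nor invariance of the loss. In every dimension, among losses computed from the germs of the generator at the two arguments, the $L_p$ divergence is unique up to scale when $p\neq2$. When $p=2$, the solutions are exactly the non-negative combinations of the total Bregman divergence and the squared chord. In dimension at least three, the same functions span all solutions for a single generic generator, with no locality assumption. This also holds for the total Kullback–Leibler divergence. The threshold three is sharp.

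## 1 Introduction

Centroid-based clustering summarizes each cluster by a population minimizer, a point of least average distortion to the cluster. How much of the distortion is determined by its minimizers? For the sample average the answer is classical: under mild conditions, the losses it minimizes are the ordinary Bregman divergences [2], [3], [4]. One says that these divergences are *exhaustive* for the average.

Total Bregman divergences [5] measure the gap to a tangent hyperplane orthogonally rather than vertically. Nock, Nielsen and Amari [1] placed them among the conformal divergences and gave two principal results on their right population minimizers. The first [1, Theorem 1] identifies the minimizers of an $L_p$ version with projections onto the graph of the generator, for $p=2k/(2k-1)$. The second [1, Theorem 2] asserts exhaustiveness for $p=2$, in dimension one, among smooth rotation-invariant losses. We know of no later extension or correction of this assertion.

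The usual tool for such questions is Osband's principle [6], [7], which constrains the gradient of a smooth loss and leaves an integrability problem to be solved case by case. Navas [8] recently solved that problem for barycenters of $\alpha$-connections on the simplex, and obtained a unique loss for the Fisher–Rao mean. Those barycenters are different from the projections studied here.

Our contribution consists of:

- a counterexample to [1, Theorem 2];
- an exhaustiveness theorem in every dimension and for every $1<p<\infty$, in which invariance is replaced by locality and smoothness by continuity (Theorem 1, the main result);
- exhaustiveness for a single generic generator in dimension $d\ge3$, without locality (Theorem 2), and an explicit criterion that covers the total KL divergence (Corollary 2);
- a proof that Theorem 2 fails when $d\le2$ (Lemma 3).

Section 2 fixes definitions and Section 3 gives the counterexample. Section 4 states the theorems, Section 5 discusses their scope, and Section 6 concludes. Proofs are in the Appendix.

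## 2 Definitions

Let $\Omega\subseteq\mathbb R^d$ be non-empty, open and convex, and let $|\cdot|$ be the Euclidean norm. A *generator* is a function $\varphi\in C^\infty(\Omega)$ with positive definite Hessian $\mathrm H\varphi$. We write $x^+\doteq(x,\varphi(x))$. For any differentiable $\psi$, convex or not, let
$$D_\psi(x:y)\doteq\psi(x)-\psi(y)-(x-y)\cdot\nabla\psi(y).$$

Fix a norm $\|\cdot\|$ on $\mathbb R^{d+1}$ with dual $\|\cdot\|_*$, and put $w(u)\doteq\|(-u,1)\|_*$ for $u\in\mathbb R^d$. We consider a conformal divergence and the *squared chord*:
$$T_\varphi(x:y)\doteq\frac{D_\varphi(x:y)}{w(\nabla\varphi(y))},\qquad C_\varphi(x:y)\doteq\tfrac12|x^+-y^+|^2 .$$
For the $q$-norm, with $1/p+1/q=1$, $T_\varphi$ is the divergence $D_{\varphi,g_p}$ of [1].

Except in Lemma 1, we are in one of two cases.

- *Euclidean case.* Here $\|\cdot\|=|\cdot|$, so $T_\varphi$ is the total Bregman divergence. We put $U\doteq\mathbb R^d$.
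- *Non-quadric case.* The function $w$ is real analytic with positive definite Hessian on the complement $U$ of finitely many hyperplanes. Moreover, no open piece of the unit sphere of $\|\cdot\|$ or of $\|\cdot\|_*$ lies on a quadric.

Every $q$-norm with $q\in(1,\infty)\setminus\{2\}$ is non-quadric, with $U$ the complement of the coordinate hyperplanes. Indeed, if an open piece of its sphere lay on a quadric, freezing all but two coordinates would put an arc of a curve $a^q+b^q=c^q$, $a,b>0$, on a non-degenerate conic. By analyticity the whole curve would lie on that conic, yet its curvature tends to $0$ or $\infty$ as $a\to0$. The same argument applies to $p$.

A *sample* $\mathcal S=(x_1,\dots,x_n)$ is a finite family in $\Omega$, with repetitions allowed. Its *lifted average* is $\overline x^+\doteq\frac1n\sum_i x_i^+$. The set of right population minimizers of $D$ is $\mathcal P(D;\mathcal S)\doteq\arg\min_{y\in\Omega}\sum_iD(x_i:y)$.

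**Definition 1.** A *loss* is a function $D:\Omega^2\to\mathbb R$ that vanishes on the diagonal and is continuous in its right argument. It is *consistent* for $\varphi$ if, for every sample, $\mathcal P(T_\varphi;\mathcal S)=\{\mu\}$ implies $\mu\in\mathcal P(D;\mathcal S)$.

This is weaker than equality of the two sets of minimizers. One-point samples show that consistent losses are non-negative.

**Definition 2.** A *rule* assigns a loss $D^\varphi$ to each generator on $\Omega$. It is *consistent* if each $D^\varphi$ is consistent for $\varphi$. It is *local* if $D^\varphi(x:y)=D^{\tilde\varphi}(x:y)$ whenever $\varphi=\tilde\varphi$ on a neighborhood of $\{x,y\}$.

Any formula in $x$, $y$ and derivatives of $\varphi$ of any order at these two points is local. No regularity in $\varphi$ is required.

## 3 On divergences: total and chordal

The projection theorem of [1] holds for all norms. This is in substance the duality for the distance to the complement of a convex set [9], and we include it for later use.

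**Lemma 1.** *Let $\|\cdot\|$ be any norm. If $\mathcal P(T_\varphi;\mathcal S)$ is non-empty, as it always is when $\Omega=\mathbb R^d$, then*
$$\mathcal P(T_\varphi;\mathcal S)=\arg\min_{y\in\Omega}\|\overline x^+-y^+\|.$$

(Proof in Subsection 7.1.) The average of $C_\varphi(x_i:y)$ is $\frac12|\overline x^+-y^+|^2$ plus a constant. In the Euclidean case, $C_\varphi$ is therefore consistent, and the common minimizer is an extrinsic mean in the sense of [10].

This contradicts [1, Theorem 2]. Domains are compact and convex in [1], so take $\varphi(x)=x^2/2$ on $[-1,1]$. The loss $C_\varphi$ is smooth and positive off the diagonal. Like $T_\varphi$, it is unchanged by rotations of the axes. With $\overline x^+=(\overline x,\overline\varphi)$, the derivative of its average is
$$y-\overline x-y(\overline\varphi-y^2/2).$$
This is strictly increasing because $\overline\varphi\le\frac12$. It is non-positive at $-1$ and non-negative at $1$. Hence the minimizer $\mu$ is unique, and $\overline x^+-\mu^+$ is orthogonal to the graph. All the hypotheses of that theorem hold, but
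$$C_\varphi(x:0)/T_\varphi(x:0)=1+x^2/4$$
is not constant.

The proof in [1] rotates the axes by a sample-dependent angle and then invokes [3], [4]. Those results require the average to be optimal for all samples in one coordinate system.

## 4 Exhaustiveness for right population minimizers

Put $\Omega_U\doteq\{y:\nabla\varphi(y)\in U\}$ and $V(y)\doteq\nabla w(\nabla\varphi(y))$. We first show that a consistent loss is the sum of an ordinary and a conformal Bregman term.

**Lemma 2.** *Let $D$ be consistent for $\varphi$. Fix $y_*\in\Omega$ and put $\psi\doteq D(\cdot:y_*)$.*

*(a) The function $\psi$ is $C^1$, and there is a continuous $\kappa$ such that*
$$D(x:y)=D_\psi(x:y)+\kappa(y)T_\varphi(x:y).\tag{1}$$

*(b) On $\Omega_U$, $\nabla\psi$ has locally bounded variation and, as distributions,*
$$\nabla\kappa+\mathrm H\psi\,V=0.\tag{2}$$

*(c) Suppose that $\psi(y)-\frac\alpha2|y^+|^2$ is an affine function of $y^+$, where $\alpha=0$ in the non-quadric case. Then $D=KT_\varphi+\alpha C_\varphi$ for a constant $K$.*

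(Proof in Subsection 7.2.)

### 4.1 Case of a local rule

**Theorem 1.** *Let $d\ge1$.*

1. *In the non-quadric case, in particular for $p\in(1,\infty)\setminus\{2\}$, the consistent local rules are exactly $D^\varphi=KT_\varphi$ with $K\ge0$.*
2. *In the Euclidean case, they are exactly $D^\varphi=KT_\varphi+\alpha C_\varphi$ with $K,\alpha\ge0$.*

*The constants do not depend on $\varphi$.*

(Proof in Subsection 7.3.) For $p=2$, rotation invariance is thus a consequence of consistency and locality. A familiar property of Bregman divergences removes the chord.

**Corollary 1.** *In the Euclidean case, the only consistent local rules that are convex in their left argument are the non-negative multiples of the total Bregman divergence.*

(Proof in Subsection 7.4.)

### 4.2 Case of a single generator

Generators form an open subset of $C^\infty(\Omega)$ in the Whitney topology, hence a Baire space.

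**Theorem 2.** *Let $d\ge3$. For a residual set of generators $\varphi$, every loss consistent for $\varphi$ equals $KT_\varphi$ in the non-quadric case, and $KT_\varphi+\alpha C_\varphi$ in the Euclidean case, with real constants $K,\alpha$. The same holds for the restriction of $\varphi$ to any open convex subset of $\Omega$.*

(Proof in Subsection 7.5.) For separable generators, the proof yields a criterion that can be checked by hand.

**Corollary 2.** *Consider the Euclidean case with $d\ge3$. Let $f$ be real analytic on an open interval $I$, with $f''>0$ and $f'''$ nowhere zero. Suppose that $f''$, $(f'')^2$ and $f'f'''$ are linearly independent. Then every loss consistent for $\varphi(x)=\sum_if(x^i)$ on $I^d$ equals $KT_\varphi+\alpha C_\varphi$.*

*For the total KL divergence, $f(x)=x\log x$ on $(0,\infty)$, the consistent losses are exactly those with $K,\alpha\ge0$.*

(Proof in Subsection 7.6.)

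## 5 Discussion

**Dimension and genericity.** Neither assumption of Theorem 2 can be dropped.

**Lemma 3.** *Suppose that $d\le2$ and $\varphi$ is arbitrary, or that the norm is Euclidean and $\varphi(x)=|x|^2/2$. Then, on some ball in $\Omega$, the losses consistent for the restriction of $\varphi$ span an infinite-dimensional space.*

(Proof in Subsection 7.7.)

**Related geometry.** Where $w$ is smooth, $T_\varphi$ is a geometric divergence in the sense of Kurose [11]. In the Euclidean case, smooth solutions of (2) correspond to Codazzi tensors commuting with the shape operator, or Combescure transforms [12], [13]. The computation behind the Euclidean half of Theorem 2 is close to that classical theory. Equations (10) and (11) below are the $\lambda$-system of Jenssen and Kogan [14]. What we add to these is the reduction from merely continuous losses, the obstruction for non-quadric norms, and the classification of local rules.

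**The $(u,v)$-geometric structure.** The divergences of [1, Theorem 3] are multiples of $T_\varphi(v(x):v(y))$. Our results transfer to them through the coordinate mapping $v$.

## 6 Conclusion

The right population minimizer determines an $L_p$ conformal divergence up to scale among local rules, except at $p=2$, where exactly one further loss appears. From dimension three on, one generic generator already forces this. Our generators are smoother than those of [1], and we do not treat exhaustiveness for $p=1$ or $p=\infty$. For a single generator in dimension at most two, we obtain only the representation of Lemma 2 and the local converse in Subsection 7.7.

## 7 Appendix

Throughout, $u=\nabla\varphi(y)$ ranges over the open set $\Omega^\star\doteq\nabla\varphi(\Omega)$, and $\varphi^\star$ is the convex conjugate. We put $\Phi\doteq\mathrm H\varphi^\star(u)$ and, on $U$, $W\doteq\mathrm Hw(u)$. For $Z=(m,s)\in\mathbb R^d\times\mathbb R$, let
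$$\rho_y(Z)\doteq\frac{s-m\cdot u+\varphi^\star(u)}{w(u)}.$$
Then $T_\varphi(x:y)=\rho_y(x^+)$, and the average divergence from a sample to $y$ is $\rho_y(\overline x^+)$.

Let $N\doteq(-u,1)$, and let $P$ be the matrix of $e\mapsto(e,u\cdot e)$. For $u\in U$, the gradient of the dual norm at $N$ is $\xi\doteq(-\nabla w,\ w-u\cdot\nabla w)$. We have
$$\|\xi\|=1,\qquad N\cdot\xi=w,\qquad P^\top N=0,\qquad d\xi=-PW\,du.\tag{3}$$

### 7.1 Proof of Lemma 1

Put $Z=\overline x^+$. The affine function $\rho_y$ vanishes at $y^+$ and its gradient has dual norm one, so $\rho_y(Z)\le\|Z-y^+\|$.

Let $\mu$ minimize $\rho_y(Z)$, with value $t\ge0$. Choose $z$ with $\|z\|=1=\nabla\rho_\mu\cdot z$, and put $Z'=Z-tz$. Then $\rho_y(Z')\ge0$ for all $y$, with equality at $\mu$. Differentiating the numerator of $\rho_y(Z')$ in $u$ gives $Z'=\mu^+$. Hence
$$\|Z-\mu^+\|=t\le\rho_y(Z)\le\|Z-y^+\|\quad\text{for all }y,$$
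which proves both inclusions.

If $\Omega=\mathbb R^d$, the graph has a point $\mu^+$ nearest to $Z$, at distance $t$ say. The ball of radius $t$ around $Z$ lies in the epigraph, where every $\rho_y$ is non-negative. Thus $\rho_y(Z)\ge t\ge\rho_\mu(Z)$ for all $y$. ∎

### 7.2 Proof of Lemma 2

**Step 1: a tube of unique minimizers.** Fix $y_0\in\Omega_U$ and put $E(y,t)\doteq y^++t\xi(u)$. By (3), $E$ is a diffeomorphism near $(y_0,0)$. For any $y'\in\Omega$, with $u'=\nabla\varphi(y')$, substitution gives
$$\rho_{y'}(E(y,t))-t=\frac{D_{\varphi^\star}(u':u)-tD_w(u':u)}{w(u')}.$$
Let $a=\min(|u'-u|,|u'-u|^2)$. For $y$ near $y_0$ and all $y'$, we have $D_{\varphi^\star}(u':u)\ge ca$ with $c>0$, since $\varphi^\star$ is convex and locally strongly convex. We also have $D_w(u':u)\le c'a$, since $w$ is Lipschitz and is $C^2$ near $u$.

So there are a ball $B\ni y_0$ and $t_0>0$ such that, for $Z=E(y,t)$ in the open tube $\mathcal T\doteq E(B\times(0,t_0))$, the unique minimizer of $y'\mapsto\rho_{y'}(Z)$ is $\pi(Z)\doteq y$. Each $Z=(m,s)\in\mathcal T$ lies strictly above the graph, because $\rho_m(Z)\ge t$. After shrinking $\mathcal T$, the intermediate value theorem makes each such $Z$ the lifted average of a sample $(m-e,m+e)$.

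Suppose that a finitely supported probability $\nu$ has lifted average $Z\in\mathcal T$. Then $\pi(Z)$ minimizes $y\mapsto\langle\nu,D(\cdot:y)\rangle$. For rational weights this is consistency. For real weights it follows by continuity of $\pi$ and of $D(x:\cdot)$.

**Step 2: differences of losses are affine in $x^+$.** Let $v=\sum_jv_j\delta_{x_j}$ be a finitely supported signed measure with $\sum_jv_j=0$ and $\sum_jv_jx_j^+=0$. We claim that $h(y)\doteq\langle v,D(\cdot:y)\rangle$ is constant.

Any $Z_0\in\mathcal T$ is interior to the convex hull of the lift of a finite set $F$ containing the support of $v$. Near $Z_0$ there is therefore an affine map $Z\mapsto\nu_Z$ to probabilities on $F$ with lifted average $Z$ and weights bounded away from zero. Rescale $v$ so that $\nu_Z\pm v$ are probabilities.

For $Z,Z'$ near $Z_0$, put $\Delta=D(\cdot:\pi(Z'))-D(\cdot:\pi(Z))$. Step 1 gives $\langle\nu_Z\pm v,\Delta\rangle\ge0\ge\langle\nu_{Z'}\pm v,\Delta\rangle$. Hence, as $Z'\to Z$,
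$$2|h(\pi(Z'))-h(\pi(Z))|\le\langle\nu_Z-\nu_{Z'},\Delta\rangle=o(|Z-Z'|).$$
So $h\circ\pi$ has zero derivative, and $h$ is locally constant on $\Omega_U$. In the coordinates $u$, finitely many hyperplanes cut a ball into finitely many cells. Since $h$ is continuous, it is constant on $\Omega$.

The lifts of any non-empty open subset of $\Omega$ affinely span $\mathbb R^{d+1}$. By linear algebra there is thus a unique affine function $\ell_y$, continuous in $y$, with
$$\ell_y(x^+)=D(x:y_*)-D(x:y)\quad\text{for all }x.\tag{4}$$
Since $\ell_y(y^+)=\psi(y)$, the function $\psi$ is continuous, and we may write
$$\ell_y(m,s)=\psi(y)+\zeta(y)\cdot(m-y)-\kappa(y)\rho_y(m,s)$$
with $\zeta$ and $\kappa$ continuous.

**Step 3: the differential equation.** The convex function $G\doteq\sup_y\ell_y$ satisfies $G(Z)=\ell_{\pi(Z)}(Z)$ on $\mathcal T$. There it has the continuous subgradient $\nabla\ell_{\pi(Z)}$, so it is $C^1$. Put
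$$\beta\doteq-\nabla\ell_y\cdot\xi=\kappa+\zeta\cdot V.$$
Then $G(E(y,t))=\psi(y)-t\beta(y)$. So $\psi$ and $\beta$ are $C^1$ on $\Omega_U$, and the chain rule with (3) gives
$$\nabla\psi=\zeta,\qquad d\beta=\zeta\cdot dV.\tag{5}$$
As $\psi$ and $\zeta$ are continuous, the first identity extends across the exceptional hyperplanes. With (4), this proves (a).

The second identity in (5) is (2). The gradient of a finite convex function has locally bounded variation, and $\nabla G(E(y,t))=\nabla\ell_y$ does not depend on $t$. Hence $\zeta=P^\top\nabla\ell_y$ has locally bounded variation, which proves (b).

For (c), note that (1) and (2) are linear in $(\psi,\kappa)$. The pairs $(\text{affine},0)$ and $(\varphi,-w(u))$ solve (2) and represent the zero loss. In the Euclidean case, $(\frac12|y^+|^2,-\varphi\,w(u))$ solves (2) and represents $C_\varphi$. Subtracting a combination of these pairs reduces to $\psi=0$. Then $\kappa$ is continuous and locally constant on $\Omega_U$, hence constant. ∎

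### 7.3 Proof of Theorem 1

The listed rules are local, and they are consistent by Section 3. For the converse we need to glue generators.

By a *germ* $\gamma$ at $y$ we mean the germ of a smooth function with positive definite Hessian. Let $L_\gamma$ be its tangent affine function, and let $Z_\gamma\doteq(y,L_\gamma(y))$. Germs $\gamma,\gamma'$ at $y,y'$ are *compatible* if $L_\gamma(y)>L_{\gamma'}(y)$ and $L_{\gamma'}(y')>L_\gamma(y')$. This is an open condition on their 1-jets.

**Lemma 4.** *Finitely many pairwise compatible germs are germs of a common generator.*

*Proof.* We use the standard regularized maximum $M_\epsilon(a,b)=\frac{a+b}2+\chi_\epsilon(\frac{a-b}2)$, where $\chi_\epsilon$ is smooth, even, convex and equal to $|t|$ for $|t|\ge\epsilon$. It is convex, and its partial derivatives are non-negative with sum one. It therefore preserves positive definiteness of Hessians.

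Let $f$ represent $\gamma$ at $y$, let $\delta>0$, and put
$$h(x)=L_\gamma(x)+\delta\Big(\sqrt{r^2+|x-y|^2}-\tfrac65r\Big).$$
Then $h(y)<f(y)$. For small $r$, we have $h>f$ on $|x-y|=r$, because $f-L_\gamma=O(r^2)$ there. For small $\epsilon$, the function equal to $M_\epsilon(f,h)$ in this ball and to $h$ outside is a generator with germ $\gamma$. Outside the ball it is at most $L_\gamma+\delta|x-y|$.

Do this for every germ. For small $\delta$ and $r$, compatibility makes each resulting function exceed all the others at its own base point. An iterated regularized maximum with small $\epsilon$ then has all the given germs. ∎

Now let $D^\varphi$ be a consistent local rule.

**Step 1: only the value of the generator matters.** Fix a germ $\gamma_*$ at $y_*$. Call a germ *admissible* if it is compatible with $\gamma_*$. The points $Z_\gamma$ of admissible germs form an open set $\mathcal O\subseteq\Omega\times\mathbb R$.

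For an admissible $\gamma$ at $y$, choose a generator with germs $\gamma$ and $\gamma_*$, and let $\ell_\gamma$ be the function $\ell_y$ of (4). By locality, two choices give the same values at $x^+$ for all $x$ near $y_*$, hence the same affine function. By Lemma 2, $\ell_\gamma$ varies continuously when $\gamma$ slides along a fixed function.

If $\gamma,\gamma'$ at $y,y'$ are admissible and compatible, a generator $\varphi$ through all three germs gives
$$\ell_\gamma(Z_\gamma)-\ell_{\gamma'}(Z_\gamma)=D^\varphi(y:y')\ge0.\tag{6}$$

Suppose that admissible $\gamma,\gamma'$ at $y$ have the same point $Z$ and slopes $u\ne u'$. Put $e=u-u'$, and slide $\gamma$ to $y+te$ and $\gamma'$ to $y-te$. Both compatibility margins equal $t|e|^2+O(t^2)$. Applying (6) in both directions and letting $t\downarrow0$ gives $\ell_\gamma(Z)=\ell_{\gamma'}(Z)$. If $u=u'$, compare both germs with a third one of different slope.

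Thus $\Psi(Z_\gamma)\doteq\ell_\gamma(Z_\gamma)$ is a well-defined function on $\mathcal O$. For every generator with germ $\gamma_*$,
$$D^\varphi(x:y_*)=\Psi(x^+)\qquad(x\ne y_*).\tag{7}$$

**Step 2: $\Psi$ is locally Lipschitz.** Given a point of $\mathcal O$, choose a ball $B$ around it and a ball $B'\subseteq U$ such that all germs with point in $B$ and slope in $B'$ are admissible.

Let $\gamma'$ be such a germ, at $y'$ with slope $u'$. Let $Z=(y,s)\in B$ lie on its tangent hyperplane, with $e\doteq y-y'\neq0$. Take a germ $\gamma$ through $Z$ with slope $u'+\tau e\in B'$, $\tau>0$, and slide it to $y+te$. Its compatibility margins with $\gamma'$ are $t\tau|e|^2+O(t^2)$ and $\tau|e|^2+O(t)$. Letting $t\downarrow0$ in (6) gives $\Psi(Z)\ge\ell_{\gamma'}(Z)$.

So on any segment in $B$ with direction $(e,u\cdot e)$, $u\in B'$, the function $\Psi$ has a supporting affine function at each point, and is convex. These directions contain a basis of $\mathbb R^{d+1}$. A finite separately convex function on an open set is locally Lipschitz [15, Chapter 2].

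**Step 3: $\Psi$ is a special quadratic.** Let $\mathcal Q$ be the space of affine functions on $\mathbb R^{d+1}$, enlarged by $|Z|^2$ in the Euclidean case. We show that $\Psi$ locally belongs to $\mathcal Q$, by a null Lagrangian computation.

Consider a compact segment $y(t)=y_0+te$. Let $f$ be smooth near it, with positive definite Hessian and 1-jets in $B\times B'$. Put $V=\nabla w(\nabla f)$, and denote $t$-derivatives by dots. Each germ of $f$ extends to a generator with germ $\gamma_*$, and $\beta=-\nabla\ell_\gamma\cdot\xi$ depends only on the germ $\gamma$. By (5) and (7), the integral
$$I(\Psi,f)\doteq\int\nabla_y\big[\Psi(y,f(y))\big]\cdot\dot V\,dt$$
is the difference of the values of $\beta$ at the two ends. It therefore depends only on the germs of $f$ at the ends.

After shrinking $B$, each mollification $\Psi_\epsilon$ with small $\epsilon$ has the same property. Indeed, translate the graph of $f$ and the segment by a small $h\in\mathbb R^{d+1}$, which leaves $V(t)$ unchanged. By the theorems of Rademacher and Fubini, for almost every $h$ the integrand is $P^\top\nabla\Psi\cdot\dot V$ for almost every $t$. Averaging over $h$ gives $I(\Psi_\epsilon,f)$.

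Let $e_0$ be the vertical unit vector, and put
$$M=\mathrm H\Psi_\epsilon,\qquad A=P^\top MP,\qquad b=P^\top Me_0,\qquad c=e_0\cdot\nabla\Psi_\epsilon,\qquad \zeta=P^\top\nabla\Psi_\epsilon.$$
These are smooth functions of $(Z,u)\in B\times B'$. Vary $f$ in a direction $\eta$ that vanishes near both ends. With $H=\mathrm Hf$,
$$\delta\zeta=\eta b+c\nabla\eta,\qquad\dot\zeta=Ae+cHe,\qquad\delta V=W\nabla\eta,\qquad\dot V=WHe.$$
Integration by parts gives
$$0=\int(\delta\zeta\cdot\dot V-\dot\zeta\cdot\delta V)\,dt=\int(\eta\,b\cdot WHe-WAe\cdot\nabla\eta)\,dt.\tag{8}$$

First take $\eta$ vanishing on the segment. Then (8) shows that $WAe$ is parallel to $e$. As $e$ and the 1-jet are arbitrary, $WA=\sigma\,\mathrm{Id}$ for a smooth scalar $\sigma(Z,u)$. For $d=1$ this is automatic.

For general $\eta$, (8) now gives $\dot\sigma+b\cdot WHe=0$, that is,
$$\nabla_Z\sigma\cdot Pe+(\nabla_u\sigma+Wb)\cdot He=0.$$
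Since $H\succ0$ is arbitrary,
$$\nabla_Z\sigma\cdot Pe=0,\qquad\nabla_u\sigma=-Wb.\tag{9}$$

Differentiate $(Pe)^\top M(Pe)=\sigma\,e^\top W^{-1}e$ in $Z$ along $Pe$. By (9), the third derivative of $\Psi_\epsilon$ along $Pe$ vanishes. These directions fill an open set, so $M$ is constant and $\sigma$ depends only on $u$.

By (3) and (9),
$$P^\top M\,d\xi=-\sigma\,du=P^\top d(\sigma N),\qquad e_0^\top M\,d\xi=d\sigma=e_0^\top d(\sigma N).$$
The columns of $P$ and $e_0$ form a basis, so $M\xi-\sigma N$ is a constant vector $z$. Since $N\cdot d\xi=0$, the polynomial $\frac12\xi^\top M\xi-z\cdot\xi$ is constant on $\xi(B')$. This set is an open piece of the unit sphere, because $W\succ0$.

Hence $M=0$ in the non-quadric case, and $M$ is a multiple of the identity in the Euclidean case. So $\Psi_\epsilon\in\mathcal Q$ on $B$. As $\mathcal Q$ is finite-dimensional, the same holds for $\Psi$.

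**Step 4: conclusion for one generator.** By Step 3, $\Psi$ agrees with one element of $\mathcal Q$ on each component of $\mathcal O$. Fix $\varphi$ and an open convex $\Omega'$ with compact closure in $\Omega$. Take for $\gamma_*$ the germ of $\varphi$ at some $y_*\notin\Omega'$. By (7), $D^\varphi(x:y_*)=Q(x^+)$ on $\Omega'$ for some $Q\in\mathcal Q$.

By (4), the same then holds for every choice of $y_*$. Fix one, and exhaust $\Omega$ by increasing sets $\Omega'$. The suitable $Q$ form a decreasing sequence of non-empty affine subspaces of $\mathcal Q$, so one $Q$ works on all of $\Omega$. Lemma 2(c) gives
$$D^\varphi=K_\varphi T_\varphi+\alpha_\varphi C_\varphi,$$
with $\alpha_\varphi=0$ in the non-quadric case.

**Step 5: the constants.** Call a germ *good* if the norm is non-quadric or the graph of the germ does not lie on a sphere. In the Euclidean case, a non-trivial linear relation between $T_\varphi$ and $C_\varphi$ near $(y,y)$ forces the graph near $y^+$ onto a sphere. By locality, generators that share a good germ therefore have the same constants.

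Given good germs at $y$ and $\tilde y$, pick $x\in\Omega$ off the segment $[y,\tilde y]$. Take a good germ at $x$ with a large value, and then a large slope in a direction separating $x$ from that segment. It is compatible with each of the two given germs. By Lemma 4, all generators having a good germ share one pair $(K,\alpha)$.

If $\varphi$ has no good germ, its graph lies on one sphere, of radius $r$ say, and $C_\varphi=rT_\varphi$. By Lemma 4 it shares a germ with a generator that has a good germ. Hence $K_\varphi+r\alpha_\varphi=K+r\alpha$, and $D^\varphi=KT_\varphi+\alpha C_\varphi$ again.

It remains to check signs. In the non-quadric case, $D^\varphi\geq0$ gives $K\ge0$. In the Euclidean case take $\varphi=\lambda|\cdot-y|^2$, for which $T_\varphi(x:y)/C_\varphi(x:y)\to2\lambda$ as $x\to y$. Then $2\lambda K+\alpha\ge0$ for all $\lambda>0$, so $K,\alpha\ge0$. ∎

### 7.4 Proof of Corollary 1

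The divergence $T_\varphi$ is convex in its left argument. Conversely, take $x\neq y$ and $\varphi=\lambda|\cdot-x|^2$. The Hessian of $(KT_\varphi+\alpha C_\varphi)(\cdot:y)$ at $x$ is at most $(2K\lambda+\alpha-2\alpha\lambda^2|y-x|^2)\,\mathrm{Id}$. This is negative for large $\lambda$ unless $\alpha=0$. ∎

### 7.5 Proof of Theorem 2

Call a set *thin* if it is covered by countably many smooth submanifolds of positive codimension. The zero set of a non-zero analytic function on a connected open set is thin. We use three published facts.

- The derivative of a continuous function of locally bounded variation gives no mass to thin sets [16, Lemma 3.76].
- Given countably many submanifolds of a jet space, the functions whose jet extensions are transverse to all of them form a residual set [17, Theorem II.4.9].
- Let $W\succ0$. If $w'''(a,b,c)=\tau(a)W(b,c)+\tau(b)W(a,c)+\tau(c)W(a,b)$ on an open set, for some 1-form $\tau$, then the graph of $w$ locally lies on a quadric. This is the cubic form theorem [18].

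**Step 1: the eigenvalue system.** Let $D$ be consistent. Regard $\zeta=\nabla\psi$ as a function of $u\in\Omega^\star\cap U$. By Lemma 2, its Jacobian $J$ is a measure that gives no mass to thin sets.

By (5), $\nabla_u\psi=\Phi\zeta$ and $\nabla_u\beta=W\zeta$. Since $\Phi$ and $W$ are Hessians, it follows that $\Phi J$ and $WJ$ are symmetric. So $J$ commutes with $W^{-1}\Phi$.

Let $\Sigma$ be the open set where $W^{-1}\Phi$ has simple eigenvalues $r_1<\dots<r_d$. Choose locally a smooth $W$-orthonormal eigenframe $e_1,\dots,e_d$, and let each $e_i$ also act as a derivation. Then $Je_i=\lambda_ie_i$ for measures $\lambda_i$. The computations below are linear in the $\lambda_i$ with smooth coefficients, so they are valid for distributions.

Write $\partial_{e_i}e_j=\sum_k\Gamma_{ij}^ke_k$. Expanding $\partial_{e_i}(\lambda_je_j)-\partial_{e_j}(\lambda_ie_i)=J[e_i,e_j]$ gives, for distinct indices,
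$$e_i\lambda_j=\Gamma_{ji}^j(\lambda_i-\lambda_j),\tag{10}$$
$$\Gamma_{ij}^k(\lambda_j-\lambda_k)=\Gamma_{ji}^k(\lambda_i-\lambda_k).\tag{11}$$
Let $\varphi^\star_{ijk}$ and $w_{ijk}$ be the third derivatives evaluated on $(e_i,e_j,e_k)$. Differentiating $\Phi e_j=r_jWe_j$ along $e_i$ and pairing with $e_k$ gives
$$\Gamma_{ij}^k=\frac{\varphi^\star_{ijk}-r_jw_{ijk}}{r_j-r_k}\qquad(j\ne k).\tag{12}$$

The Legendre transform is a diffeomorphism between jets of $\varphi$ and jets of $\varphi^\star$, so transversality conditions may be stated for $\varphi^\star$. The 2-jets with a repeated eigenvalue form a finite union of submanifolds of codimension at least two. For generic $\varphi$, the same is thus true of the complement of $\Sigma$ in $\Omega^\star\cap U$.

**Step 2: the Euclidean case.** Differentiating $w^2=1+|u|^2$ three times shows that $w_{ijk}=0$ for distinct indices. With $s_{ij}\doteq(\lambda_i-\lambda_j)/(r_i-r_j)$, equation (11) becomes
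$$\varphi^\star_{ijk}\,(s_{jk}-s_{ik})=0.$$
Call a point of $\Sigma$ *linked* if the relations $s_{ij}=s_{ik}=s_{jk}$, taken over the distinct triples with $\varphi^\star_{ijk}\ne0$ at that point, force all the symbols $s_{ij}$ to be equal. This is an open condition. We prove the conclusion under the following hypothesis:

$(\ast)$ $\Sigma$ is connected and dense in $\Omega^\star$, and its non-linked points form a thin set.

This holds generically, since each equation $\varphi^\star_{ijk}=0$ defines a hypersurface of 3-jets.

Under $(\ast)$, the measures $s_{ij}$ all coincide on $\Sigma$. The field $\zeta^C\doteq\nabla_y\frac12|y^+|^2=y+\varphi u$ has Jacobian
$$(\mathrm{Id}+uu^\top)\Phi+\varphi\,\mathrm{Id}=w^{-1}W^{-1}\Phi+\varphi\,\mathrm{Id}.$$
Its eigenvalues $\lambda_i^C=r_i/w+\varphi$ are distinct and also satisfy (10). We can thus write $\lambda_i=\lambda+\alpha\lambda_i^C$ with measures $\lambda$ and $\alpha$, and (10) reduces to
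$$e_i\lambda+\lambda_j^C\,e_i\alpha=0\qquad(j\neq i).$$
As $d\ge3$, two values of $j$ are available for each $i$. So $\lambda$ and $\alpha$ are constant on $\Sigma$, and so is $\zeta-\lambda u-\alpha\zeta^C$. By continuity the latter is constant everywhere. Hence $\psi-\frac\alpha2|y^+|^2$ is affine in $y^+$, and Lemma 2(c) applies.

**Step 3: an obstruction in the non-quadric case.** We work on the part of $\Sigma$ where
$$w_{123}\ne0,\qquad\varphi^\star_{12k}\neq r_lw_{12k}\quad(k\ge3,\ l\in\{1,2,k\}).\tag{13}$$
Let $O_n$ stand for any analytic function of $u$ and the $n$-jet of $\varphi^\star$, and put $\delta\doteq\lambda_1-\lambda_2$. By (11) and (12), $\lambda_1-\lambda_k=\theta_k\delta$ for $k\ge3$, where
$$\theta_k=\frac{\Gamma_{12}^k}{\Gamma_{12}^k-\Gamma_{21}^k}=\frac{(r_1-r_k)(\varphi^\star_{12k}-r_2w_{12k})}{(r_1-r_2)(\varphi^\star_{12k}-r_kw_{12k})}.$$
Put $\theta\doteq\theta_3$. By (13), $\theta\notin\{0,1\}$.

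Apply (10) to $e_2(\lambda_1-\lambda_3)$, to $e_1(\lambda_2-\lambda_3)$, and to $e_k(\lambda_1-\lambda_2)$ for $k\ge3$. Each of them equals $O_3\,\delta$. Hence $e_i\delta=\omega_i\delta$, with
$$\omega_1=-\frac{e_1\theta}{\theta-1}+O_3,\qquad\omega_2=-\frac{e_2\theta}{\theta}+O_3,\qquad\omega_k=O_3\quad(k\ge3).$$
Computing $[e_1,e_2]\delta$ in two ways gives $R\delta=0$, where
$$R\doteq e_1\omega_2-e_2\omega_1-\sum_k(\Gamma_{12}^k-\Gamma_{21}^k)\omega_k=\frac{e_1e_2\theta}{\theta(\theta-1)}+O_4.$$
The function $\theta$ depends on the third derivatives of $\varphi^\star$ only through $\varphi^\star_{123}$. Therefore
$$R=\frac{(r_1-r_3)(r_2-r_3)\,w_{123}}{\theta(\theta-1)(r_1-r_2)(\varphi^\star_{123}-r_3w_{123})^2}\;(\varphi^\star)^{(5)}(e_1,e_1,e_2,e_2,e_3)+O_4.$$
The leading coefficient is non-zero, so $R=0$ is a hypersurface of 5-jets. Wherever (13) holds and $R\ne0$, we get $\delta=0$, and all the $\lambda_i$ are equal.

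**Step 4: the obstruction is generic.** The second condition in (13) fails only on hypersurfaces of 3-jets. We claim that the analytic function $w_{123}$ vanishes on no open set of pairs $(u,\Phi)$.

Suppose that it does. As $\Phi$ varies, the eigenframe covers an open set of $W$-orthonormal frames. By analyticity, for $u$ in an open set, $w'''(u)$ vanishes on all $W$-orthogonal triples. The symmetric trilinear forms with this property make up a proper subspace, invariant under the orthogonal group of $W$. It contains the symmetrized products of $W$ with a linear form. The quotient by these products is the irreducible space of harmonic cubics, so the subspace contains nothing else.

By the cubic form theorem, an open piece of the graph of $w$ lies on a quadric. The projective map $(u,t)\mapsto(-u,1)/t$ sends it to an open piece of the dual unit sphere. This contradicts the non-quadric assumption and proves the claim.

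The 5-jets excluded so far thus form a thin set. By transversality, for generic $\varphi$ the measure $J$ is a multiple of the identity off a thin set, hence on all of $\Omega^\star\cap U$. Write $J=\lambda\,\mathrm{Id}$. For $i\ne j$, in Cartesian coordinates, $\partial_j\lambda=\partial_i\partial_j\zeta^i=0$. So $\zeta=\lambda u+z$ on each component of $\Omega^\star\cap U$, with $\lambda$ and $z$ constant.

Two such maps that agree on an open piece of a hyperplane are equal. By continuity of $\zeta$, one formula therefore holds on all of $\Omega^\star$. So $\psi$ is affine in $y^+$, and Lemma 2(c) applies.

All the transversality conditions pass to open convex subsets of $\Omega$, which gives the last assertion. ∎

### 7.6 Proof of Corollary 2

We check $(\ast)$. Here $\Phi$ is diagonal with entries $\Phi_i=1/f''(y^i)$, each strictly monotone in $y^i$. The numbers $\sigma_a=r_a/w$ are the eigenvalues of $(\mathrm{Id}+uu^\top)\Phi$.

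Put $c_i=(u^i)^2\Phi_i$. Suppose first that the $u^i$ are non-zero and the $y^i$ distinct. Then the eigenvalues are the $d$ distinct roots of
$$\sum_i\frac{c_i}{\sigma-\Phi_i}=1,\tag{14}$$
with one root between consecutive poles and one above the last. The eigenvector $e_a$ is proportional to $\big(u^i/(\sigma_a-\Phi_i)\big)_i$.

**Connectedness.** In the coordinates $y$, the complement of $\Sigma$ therefore lies in the hyperplanes $f'(y^i)=0$ and $y^i=y^j$. On $f'(y^1)=0$, choose $\Phi_1<\Phi_2<\dots<\Phi_d$. On $y^1=y^2$, choose $\Phi_1=\Phi_2<\Phi_3<\dots<\Phi_d$ with all $u^i\ne0$. In both cases the spectrum consists of $\Phi_1$ and $d-1$ distinct larger roots of (14).

So the discriminant, which is analytic, does not vanish identically on any of these hyperplane sections of $I^d$. The complement of $\Sigma$ is thus covered by countably many submanifolds of codimension at least two, and $\Sigma$ is connected and dense.

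**Linked points.** Stay off these hyperplanes, and put
$$F_i=-\frac{f'f'''}{(f'')^2}(y^i),\qquad h(\sigma)=\sum_i\frac{c_iF_i}{\sigma-\Phi_i}.$$
For distinct $a,b,c$, the number $\varphi^\star_{abc}$ is a non-zero multiple of
$$\sum_i\frac{c_iF_i}{(\sigma_a-\Phi_i)(\sigma_b-\Phi_i)(\sigma_c-\Phi_i)},$$
which is the second divided difference of $h$ at $\sigma_a,\sigma_b,\sigma_c$. It is non-zero exactly when the three corresponding points $(\sigma,h(\sigma))$ are not collinear.

Suppose that the $d$ points $(\sigma_a,h(\sigma_a))$ are not all collinear. A non-collinear triple gives $s_{ab}=s_{ac}$ directly. For a collinear triple, a point $k$ off its line gives $s_{ab}=s_{ak}=s_{ac}$. So the point $u$ is linked.

The linear map $(F_i)_i\mapsto(h(\sigma_a))_a$ is invertible, by Cauchy's determinant. By (14), it sends $(1)_i$ to $(1)_a$ and $(\Phi_i)_i$ to $(\sigma_a-\sum_ic_i)_a$. The $d$ points are therefore collinear only if the determinant with rows $(1,\Phi_i,F_i)$, $i=1,2,3$, vanishes. By the independence assumption, this determinant is a non-zero analytic function. This proves $(\ast)$.

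**Total KL.** For $f(x)=x\log x$, the functions $1/x$, $1/x^2$ and $-(1+\log x)/x^2$ are linearly independent. As $x\to y$ along the first axis,
$$\frac{T_\varphi(x:y)}{C_\varphi(x:y)}\to\frac1{y^1\,w(u)\,(1+(u^1)^2)}.$$
This limit tends to $\infty$ as $y^1\to0$, and to $0$ as $y^1\to\infty$. Non-negativity of the loss forces $K,\alpha\ge0$. Such combinations are consistent by Section 3. ∎

### 7.7 Proof of Lemma 3

We first prove a local converse of Lemma 2. The Hessian of $T_\varphi(x:\cdot)$ is positive definite at $x\in\Omega_U$. For a small ball $B$ with closure in $\Omega_U$, it is therefore positive definite throughout $\overline B\times\overline B$.

Let $(\psi,\kappa)$ be a smooth solution of (2) near $\overline B$, and define $D$ by (1). For small $\epsilon$, the loss $T_\varphi+\epsilon D$ is strictly convex in its right argument on $B$. Suppose that $\mu\in B$ minimizes the average of $T_\varphi$ over a sample in $B$, with value $t$. Stationarity gives $\mu-\overline x=tV(\mu)$. The gradient at $\mu$ of the average of $D$ is then
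$$\mathrm H\psi\,(\mu-\overline x)+t\nabla\kappa=t(\mathrm H\psi\,V+\nabla\kappa)=0.$$
So $T_\varphi+\epsilon D$ is consistent on $B$.

Since $D$ determines $\psi$ up to an affine function of $y^+$, it suffices to find an infinite-dimensional space of solutions $\psi$ near one closed ball.

For $d=1$, every smooth $\psi$ works. For $\varphi=|x|^2/2$ in the Euclidean case, every smooth radial $\psi$ works, because $\mathrm H\psi\,V$ is then a radial field, hence a gradient.

Let $d=2$. Equation (2) is locally solvable for $\kappa$ exactly when $WJ$ is symmetric, and $\Phi J$ is always symmetric. If $W^{-1}\Phi$ is scalar on an open set, every $\psi$ therefore works there.

Otherwise, near a point of $\Sigma$, choose coordinates $(a,b)$ whose coordinate lines follow $e_1$ and $e_2$. Equations (5) become $\psi_a=r_1\beta_a$ and $\psi_b=r_2\beta_b$. Their compatibility condition is
$$(r_1-r_2)\beta_{ab}+(r_1)_b\,\beta_a-(r_2)_a\,\beta_b=0.$$
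This linear Goursat problem has a smooth solution on a fixed coordinate rectangle for arbitrary smooth data on the two axes that agree at the origin. Each solution gives $\psi$, and then $\kappa=\beta-\nabla\psi\cdot V$. As $\psi$ determines $\beta$ up to a constant, these $\psi$ form an infinite-dimensional space. ∎
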